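# Reducing the residual of random systems of Navier–Stokes type: a hybrid strategy for every Reynolds number and a sharp threshold for transpose-free methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study systems $Ax+B(x,x)=f$ in $\mathbb R^n$, where $A$ is an arbitrary dissipative matrix, $f$ is an arbitrary unit vector, and $B$ is an isotropic Gaussian quadratic map that conserves energy. The results hold with probability tending to one as $n\to\infty$, for a fixed bound on $\|A\|$ and a fixed residual tolerance. We construct a hybrid strategy that reaches any such tolerance. The number of residual evaluations and of products with the Jacobian and its transpose is bounded independently of $n$, and stays bounded as the Reynolds number tends to infinity. When the mean eigenvalue of $A$ is bounded below, we also determine when the transpose can be avoided. If an explicit quantity depending on $A$ and $f$ vanishes, boundedly many residual evaluations suffice. If it is bounded away from zero, every transpose-free algorithm needs order $n$ products to reach a small residual. For $A=I/Re$ the transition is at $Re=\sqrt2$.

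*AMS subject classifications:* 65H10; 65Y20; 60B20; 76D05

*Keywords:* Newton–Krylov methods; Globalization strategy; Matrix-free methods; Random quadratic systems

## 1. Introduction

An energy-conserving discretization of the steady Navier–Stokes equations has the form

$$F(x):=Ax+B(x,x)-f=0,\qquad \langle Ax,x\rangle\ge0,\qquad \langle B(x,x),x\rangle=0. \tag{1.1}$$

Newton–Krylov methods with backtracking [8] are a standard tool for such systems. They need only values of $F$ and products $F'(x)v$, but they often stall at high Reynolds numbers [15,19].

Bellavia and Berrone [2] proposed switching to a subspace trust-region step when backtracking performs badly. This raised the number of successes in their cavity tests from 85 to 105 out of 224. The price is that products $F'(x)^Tv$ are needed, which the related strategies of [1,3,5] avoid. Convergence to a solution is proved in [2] under the hypothesis that the iterates have a limit point with invertible Jacobian.

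Two questions are left open. Can a globalization strategy make the residual small at every Reynolds number, at a controlled cost and with no hypothesis on its iterates? Is the transpose really needed?

We answer both for the average case in which $B$ is an isotropic Gaussian energy-conserving map. The matrix $A$ and the unit vector $f$ are deterministic, and $n\to\infty$ with $\|A\|\le\kappa$.

- A hybrid method reaches $\|F(x)\|\le\varepsilon$ with a number of evaluations and products that is polynomial in $\kappa/\varepsilon$. No lower bound on the viscosity is required (Theorem 3.2).
- Suppose also that $n^{-1}\operatorname{tr}A\ge1/\kappa$. There is an explicit number $D(A,f)\ge0$ such that transpose-free methods succeed at bounded cost if $D=0$, and need order $n$ products if $D$ is bounded away from zero (Theorem 3.1).

The closest work on random systems is that of Montanari and Subag. They compute approximate zeros of independent homogeneous Gaussian equations when there are slightly more unknowns than equations [13]. For independent equations with a constant term they find an algorithmic threshold, beyond which solutions may exist while Lipschitz algorithms cannot even make the residual small [12,14]. The system (1.1) is square and forced, has a prescribed linear part, and its equations are correlated through the energy identity. Theorem 3.2 shows that it has no such hard phase, and the energy identity is what drives the proof. Random couplings as a model of convection go back to Kraichnan [11]. Equilibria of other random dissipative systems are counted in [9].

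Worst-case lower bounds for transpose-free linear algebra are proved in [7,10]. They do not settle our question, since a nonlinear solver chooses its own linearization points and need not solve any Newton equation. To our knowledge, Theorem 3.1 is the first sharp threshold for transpose-free nonlinear solvers.

We borrow several ideas. Gaussian conditioning and the memory correction of Section 3.1 follow Bolthausen [4]. Small orthogonal increments along special spectral directions are due to Subag [18] and are used in [12,13]. Overlap recursions as a route to lower bounds appear in [6,16], and the method of characteristics for resolvents appears, for example, in [17].

Sections 2–4 describe the model, the methods and their parameters. The proofs are in the Appendix.

## 2. The model

### 2.1. The discrete equations

Consider a finite element discretization with no-slip walls and a skew-symmetric convective form. In an $L^2$-orthonormal basis of the discretely divergence-free space it becomes (1.1). The matrix $A$ contains the viscous term and any linear dissipative stabilization. Rescaling the unknowns and the equations normalizes the sizes of $B$ and $f$.

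We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\tau=n^{-1}\operatorname{tr}$. Throughout, $\kappa\ge1$ is fixed and

$$A+A^T\succeq0,\qquad \|A\|\le\kappa,\qquad \|f\|=1. \tag{2.1}$$

The condition number of $A$ is unrestricted. The main example is $A=K/Re$, with $K$ a stiffness matrix scaled so that $\tau(K)=1$. Then $Re$ plays the role of a mesh Reynolds number.

### 2.2. The random convective term

We identify a symmetric bilinear map $B$ with a linear map on symmetric matrices by $B(u,v)=B(u\odot v)$, where $u\odot v=(uv^T+vu^T)/2$. Let $\mathcal E$ be the space of such maps satisfying $\langle B(x,x),x\rangle\equiv0$, with the Euclidean product of 3-tensors. We take $B$ to be $\sqrt{3/(2n)}$ times a standard Gaussian element of $\mathcal E$.

The orthogonal projection onto $\mathcal E$ subtracts from a tensor its full symmetrization. Hence, for symmetric $S,S'$,

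$$\mathbb E\,\langle B(S),v\rangle\langle B(S'),v'\rangle=\frac1n\Big(\langle S,S'\rangle\langle v,v'\rangle-\langle Sv',S'v\rangle\Big). \tag{2.2}$$

In particular $\mathbb E\|B(x,x)\|^2=(1-1/n)\|x\|^4$.

*With high probability* means with probability tending to one as $n\to\infty$, uniformly over the admissible $A$ and $f$. The symbol $o(1)$ denotes convergence to zero in probability. The tolerance $\varepsilon\in(0,1)$ is fixed. Unless stated otherwise, $C$ denotes a quantity of the form $c_1(\kappa/\varepsilon)^{c_2}$, with absolute constants that may change from line to line.

### 2.3. The threshold

For $\zeta>0$ put

$$Z=A+\zeta I,\quad R=Z^{-1},\quad a=\|Rf\|^2,\quad t=\tau(RR^T),\quad m=\tau(R).$$

Since $m=\tau(ZRR^T)$, we have

$$\|R\|\le\zeta^{-1},\qquad a,t\ge\|Z\|^{-2},\qquad \zeta t+\tau(A)\|Z\|^{-2}\le m\le\|Z\|\,t. \tag{2.3}$$

Define

$$D(A,f)=\inf_{\zeta>0}\Big\{|q-a-tq^2|+(2qt-1)_+^2\Big\},\qquad\text{where } q=\zeta/m. \tag{2.4}$$

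**Lemma 2.1.** *Assume (2.1) and $\tau(A)>0$.*

*(i) There are $\zeta_0$ and $q_0$ such that, with $a,t,m,Z$ evaluated at $\zeta_0$,*

$$q_0=a+tq_0^2,\qquad 2q_0t\le1,\qquad \lambda_0:=\zeta_0-q_0m\ge0,$$

$$\tau(A)(\|A\|+2)^{-4}\le\zeta_0\le\sqrt2,\qquad \|Z\|^{-2}\le q_0\le\|Z\|^2/2 .$$

*If $D=0$ then $\lambda_0=0$. If $D>0$ then $\lambda_0>0$ and $2q_0t=1$.*

*(ii) If $\langle Ax,x\rangle\ge\|x\|^2/\sqrt2$ for all $x$, then $D=0$.*

*(iii) If $\|A\|\le L<1/\sqrt2$, then $D\ge d(L)$ for some $d(L)>0$ depending only on $L$.*

## 3. The numerical methods

We use the artificially damped residual $F_\lambda(x)=F(x)+\lambda x$. Cost is measured by the number of operations that involve $B$.

### 3.1. Transpose-free methods

A *transpose-free algorithm* knows $A$ and $f$ and may use randomization and unlimited computation. It learns about $B$ only through adaptively chosen queries $B(u,v)$. One query gives a value $F(x)$ or a product $F'(x)v$.

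This class contains matrix-free Newton–GMRES with any forcing terms and any line search, the strategies of [1,3,5], and explicit time marching. Preconditioners may be built from $A$, $f$ and earlier answers. Assembling a Jacobian costs $n$ queries.

The following member of the class will be the first stage of the hybrid method.

**CFP Method** (Corrected fixed point method)

Let $\zeta_0$ be given by Lemma 2.1, and let $m=m(\zeta_0)$.

1. Set $x_{-1}=x_0=0$.
2. For $k=0,1,\dots$ solve
$$(A+\zeta_0I)x_{k+1}=f-B(x_k,x_k)+m\langle x_k,x_{k-1}\rangle x_{k-1}.$$

**Theorem 3.1.** *Let $B$ be as in Section 2.2. Assume (2.1) and $\tau(A)\ge1/\kappa$.*

*(a) If $D(A,f)=0$, there is $k\le C$ such that the CFP method gives $\|F(x_k)\|\le\varepsilon$ with high probability.*

*(b) For every $d>0$ there is $c=c(\kappa,d)>0$ with the following property. If $D(A,f)\ge d$, then the output $x$ of any transpose-free algorithm making at most $cn$ queries satisfies $\|F(x)\|\ge c$ with high probability.*

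### 3.2. A randomized Levenberg–Marquardt step

When $D>0$, the CFP method approximately solves $F_{\lambda_0}(x)=0$, and the damping $\lambda_0$ remains to be removed. With $J=F_\lambda'(x)$ we have

$$F_\lambda(x+s)=F_\lambda(x)+Js+B(s,s).$$

Polarizing the energy identity gives

$$\langle B(s,s),x\rangle=-2\langle B(x,s),s\rangle=\langle(A+\lambda I)s,s\rangle-\langle Js,s\rangle. \tag{3.1}$$

Thus, if $Js$ is negligible, $B(s,s)$ has a positive component along $x$. We draw $s$ at random with covariance proportional to $(J^TJ+\eta^2I)^{-1}$, for a small $\eta$. The other components of $B(s,s)$ then average out. The step acts as an eddy viscosity and allows $\lambda$ to be lowered. In this way the small singular values of $J$, which obstruct backtracking, are used to make progress.

### 3.3. The hybrid procedure

**HLM Method** (Hybrid Levenberg–Marquardt method)

Let $\kappa$, $\varepsilon$ and a small $w_0>0$ be given.

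1. Set $\rho=(11\kappa/\varepsilon)^4$ and $\nu=\varepsilon/(4\rho)$. Replace $A$ by $A+\nu I$, and take $\zeta_0,q_0,\lambda_0$ from Lemma 2.1.
2. Perform $\lceil w_0^{-2}\rceil$ CFP steps. Rescale the last iterate to norm $\sqrt{q_0}$ and call it $z_0$. If $\lambda_0=0$, return $z_0$.
3. Take $\eta,\ell,\delta$, the nodes $q_j$ and the functions $\lambda(q),g(q)$ from Section 4.
4. For $j=0,\dots,\ell-1$:
   - 4.1. Let $J=F'_{\lambda(q_j)}(z_j)$. Draw independent standard Gaussian vectors $b,b'$.
   - 4.2. By conjugate gradients, compute $\tilde s$ within distance $w_0/\ell$ of the solution $s$ of
   $$(J^TJ+\eta^2I)s=\Big(\frac{\delta\eta}{n\,g(q_j)}\Big)^{1/2}(J^Tb+\eta b').$$
   - 4.3. Let $z_{j+1}$ be $z_j+\tilde s$ rescaled to norm $\sqrt{q_{j+1}}$.
5. Return $z_\ell$.

**Theorem 3.2.** *Let $B$ be as in Section 2.2 and assume (2.1). For a suitable choice $w_0=1/C$, with high probability the HLM method returns a point $x$ such that*

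$$\|Ax+B(x,x)-f\|\le\varepsilon$$

*for the original matrix $A$. It uses at most $c_1(\kappa/\varepsilon)^{c_2}$ evaluations of $F$ and products with $F'$ or $F'^T$, where $c_1,c_2$ are absolute constants.*

For $A=K/Re$ with $\|K\|\le\kappa$, this bound is the same for all $Re\in[1,\infty]$.

Each pass through Step 4 can also be performed without transposes, by assembling $J$ with $n$ queries. So the order $n$ in Theorem 3.1(b) is optimal. With Lemma 2.1 we obtain the following.

**Corollary 3.3.** *Let $A=I/Re$ with $Re$ fixed and finite. Consider the number of evaluations and products needed to reach a fixed, sufficiently small residual with high probability. If transposed products are allowed, it is $O(1)$ for every $Re$. If they are not, it is $O(1)$ for $Re\le\sqrt2$ and $\Theta(n)$ for $Re>\sqrt2$.*

## 4. Implementation details

The parameters of Step 3 depend on $A$ and $f$ but not on $B$, and their computation is not counted in the cost. Assume $\lambda_0>0$. For real $\zeta$ and $w>0$, let $Z=A+\zeta I$ and

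$$\varphi(\zeta,w)=\tfrac12\tau\log(Z^TZ+w^2I),\qquad t=\tau\big((Z^TZ+w^2I)^{-1}\big),$$

$$m=\partial_\zeta\varphi=\tau\big(Z(Z^TZ+w^2I)^{-1}\big),\qquad g=\partial_w\varphi=wt.$$

For $\zeta>0$ and $w=0$, these formulas give the earlier $t$ and $m$. Put $\eta=w_0-2q_0\,g(\zeta_0,w_0)$. Define $\zeta(q),w(q)$ by

$$\left[\begin{pmatrix}1/q&0\\0&1/(2q)\end{pmatrix}-\nabla^2\varphi\right]\binom{\zeta'}{w'}=\binom{0}{g/q},\qquad (\zeta,w)(q_0)=(\zeta_0,w_0). \tag{4.1}$$

Along this curve we regard $t,m,g$ as functions of $q$ and set $\lambda(q)=\zeta-qm$.

Let $q_*$ be the first $q\ge q_0$ at which $\lambda(q)\sqrt q\le\varepsilon/4$, and let $\ell=\lceil(q_*-q_0)/(\eta w_0)\rceil$. If $\ell>0$, set $\delta=(q_*-q_0)/\ell$ and $q_j=q_0+j\delta$.

**Lemma 4.1.** *Let $0<w_0\le\zeta_0/3$. Then (4.1) has a solution for all $q\ge q_0$, and*

$$w_0^3/C\le\eta\le w_0/9,\qquad q_*\le\rho^2,\qquad |\lambda(q_0)-\lambda_0|\le Cw_0 .$$

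*On $[q_0,q_*]$ we have*

$$w-2qg=\eta,\qquad \lambda'=-m,\qquad |m|\le C,\qquad |m'|\le C/\eta,\qquad \eta/g\le Cw_0^2. \tag{4.2}$$

*The constants $C$ do not depend on $w_0$.*

The last inequality guarantees that the steps stay close to the kernel of $J$ along the whole path.

## 5. Conclusions

In this model, a switch from a transpose-free iteration to one that uses the transpose is sufficient at every Reynolds number. Beyond an explicit threshold, it is also necessary for a cost independent of $n$.

The results have three limits. First, the convective tensor of a finite element method is sparse and deterministic, and SUPG terms depend on the solution. Our theorems therefore do not apply to the benchmarks or to the specific algorithm of [2]. Second, we control the residual, as does the stopping test of [2], and not the distance to an exact solution. Third, we do not estimate how large $n$ must be in terms of $\kappa$ and $\varepsilon$.

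## Appendix A

We use Gaussian concentration, the Hanson–Wright inequality and net arguments as in [20]. Recall that the unit sphere of $\mathbb R^p$ has a $1/6$-net of at most $13^p$ points, and that the norm of a trilinear form is at most twice its maximum over such nets. So if each value of a random trilinear form $Y$ on $\mathbb R^p$ at fixed unit vectors is centered and subgaussian with variance parameter $3/(2n)$, then

$$\mathbb P(\|Y\|>\theta)\le2\cdot13^{3p}e^{-n\theta^2/12}. \tag{A.1}$$

In particular $\|B\|\le10$ with high probability.

### A.1. The threshold

**Proof of Lemma 2.1.** (i) Where $4at\le1$, let $q_-(\zeta)$ be the smaller root of $q=a+tq^2$, and let $\lambda_-=\zeta-q_-m$. Then $a\le q_-\le2a$ and $2q_-t\le1$. By (2.3):

- for $\zeta>\sqrt2$ we have $4at<1$ and $\lambda_-\ge\zeta-2\zeta^{-3}>0$;
- if $\zeta\le2$ and $\lambda_-\ge0$, then $\zeta\ge am\ge\tau(A)(\|A\|+2)^{-4}$.

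The expression in (2.4) vanishes exactly where $4at\le1$ and $\lambda_-=0$. It stays away from zero as $\zeta\to\infty$, because $qt\to1$. It also does so as $\zeta\to0$, because $q\to0$, $qt\le1$ and $a\ge\|Z\|^{-2}$. So if $D=0$ the infimum is attained, and we take $\zeta_0$ to be a minimizer.

If $D>0$, let $(\zeta_0,\infty)$ be the largest interval of this form in $(0,\infty)$ on which $4at<1$. On it $\lambda_-$ has no zero, so it is positive. The second item gives $\zeta_0>0$. Hence $4at=1$ at $\zeta_0$, and $\lambda_-(\zeta_0)>0$ because $D>0$.

In both cases $q_0=q_-(\zeta_0)$ has the stated properties.

(ii) Put $z=\zeta_0+1/\sqrt2$. The hypothesis gives $\|R\|\le1/z$ and $m\ge zt$ at $\zeta_0$. If $D>0$, then $1=4at\le4z^{-4}$, so $\zeta_0\le1/\sqrt2$. Then $\lambda_0=\zeta_0-m/(2t)\le\zeta_0-z/2\le0$, a contradiction.

(iii) Suppose the expression in (2.4) is at most $d<1$ at some $\zeta$. Then $qt\le(1+\sqrt d)/2$ and $\zeta=qm\le(L+\zeta)qt$. Hence

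$$\|Z\|\le L+\zeta\le h:=\frac{2L}{1-\sqrt d}.$$

Also $a\le q-tq^2+d\le1/(4t)+d$. By (2.3), $d\ge h^{-2}-h^2/4$. As $d\to0$, the right side tends to $1/(4L^2)-L^2>0$. So $d$ is bounded below in terms of $L$. □

### A.2. What forward queries reveal

Fix the internal randomness of a transpose-free algorithm with queries $B(u_k,v_k)$, $k\le T\le n/2$. We may assume that the matrices $u_k\odot v_k$ are linearly independent. Indeed, a dependent query can be answered from earlier ones and replaced by an independent one.

Let $S_1,\dots,S_T$ be their Gram–Schmidt orthonormalization, and let $\mathcal T$ be their span. For $X\in\mathcal T$, let $X^{(k)}$ be its projection on the span of $S_1,\dots,S_k$.

Choose nested spaces $U_k=\operatorname{span}(e_1,\dots,e_{2k})$, with orthonormal $e_i$, that contain $u_j,v_j$ for $j\le k$ and are determined before the $k$th answer. Let $P_k$ be the orthogonal projection on $U_k$. Then $S_j=P_kS_jP_k$ for $j\le k$.

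**Lemma A.1.** *Fix $\theta,\underline\zeta>0$. Let $\mathcal Q$ consist of $I$ and of the matrices $R,R^TR,RR^T$ for $\zeta\ge\underline\zeta$. There is $c=c(\theta,\underline\zeta)>0$ such that, if $T\le cn$, one can define on an enlarged probability space a linear map $\Xi:\mathcal T\to\mathbb R^n$ for which the following hold with high probability.*

*For every $x$ with $xx^T\in\mathcal T$,*

$$\|B(x,x)-\Xi(xx^T)+(\Xi^*x)\,x\|\le\theta\|x\|^2. \tag{A.2}$$

*For every $Q\in\mathcal Q$, $X\in\mathcal T$ and $k\le T$,*

$$\|\Xi^*Q\,\Xi-\tau(Q)I\|\le\theta,\qquad \|\Xi^*Qf\|_F\le\theta, \tag{A.3}$$

$$\|P_kQ\,\Xi(X-X^{(k-1)})\|\le\theta\|X\|_F. \tag{A.4}$$

Here $\Xi^*$ is the adjoint of $\Xi$, so $\Xi^*x$ is a symmetric matrix.

**Proof.** Let $[S,v]\in\mathcal E$ be the map $S'\mapsto\langle S,S'\rangle v-SS'v$. It is $3/2$ times the projection of $S\otimes v$ onto $\mathcal E$, and

$$\langle[S,v],[S',v']\rangle=\tfrac32\big(\langle S,S'\rangle\langle v,v'\rangle-\langle Sv',S'v\rangle\big). \tag{A.5}$$

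The first $k$ answers reveal exactly the projection of $B$ on

$$W_k=\operatorname{span}\{[S_j,v]:j\le k,\ v\in\mathbb R^n\}.$$

By induction on $k$, conditionally on these answers the projection of $B$ on $W_k^\perp$ is centered isotropic Gaussian with variance $3/(2n)$.

For $i,j\le k$ and $v\perp U_k$, (A.5) gives $\langle[S_i,v],[S_j,v']\rangle=\frac32\delta_{ij}\langle v,v'\rangle$ for all $v'$. Therefore we have an orthogonal decomposition

$$W_k=W_{k-1}\oplus\{[S_k,v]:v\perp U_k\}\oplus V_k .$$

Here $V_k$ lies in the span of the $[S_j,v]$ with $j\le k$ and $v\in U_k$, and hence in $U_k^{\otimes3}$.

The projection of $B$ on the middle space is $[S_k,\xi_k]$, where $\xi_k$ is conditionally $N(0,(I-P_k)/n)$. Add an independent $N(0,P_k/n)$ vector to $\xi_k$ and call the sum $\gamma_k$. Then $\gamma_1,\dots,\gamma_T$ are independent $N(0,I/n)$ vectors, and $\gamma_k,\dots,\gamma_T$ are independent of $P_k$. Define $\Xi S_k=\gamma_k$.

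Let $Y$ be the sum of the projections of $B$ on the spaces $V_k$. On $\mathcal T$ we have

$$B=\sum_k[S_k,\gamma_k]-\sum_k[S_k,P_k\gamma_k]+Y.$$

At $xx^T$, the first sum equals $\Xi(xx^T)-(\Xi^*x)x$. We bound the other two terms.

In the coordinates $e_1,\dots,e_{2T}$, the $V_k$ are mutually orthogonal subspaces of $(\mathbb R^{2T})^{\otimes3}$, and each is known before the corresponding answer. The value of $Y$ at three fixed unit vectors of $\mathbb R^{2T}$ is thus a martingale with conditionally Gaussian increments of total variance at most $3/(2n)$. By (A.1), $\|Y\|\le\theta/2$ with high probability if $c$ is small.

In the same coordinates, the matrix with columns $P_k\gamma_k$ has size $2T\times T$, and its nonzero entries are independent $N(0,1/n)$ variables. Its norm is at most $\theta/4$ with high probability. The second sum at $xx^T$ then has norm at most $\theta\|x\|^2/2$. This proves (A.2).

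Now fix $Q$. Tested against fixed unit coordinate vectors, each quantity in (A.3) exceeds a fixed fraction of $\theta$ with probability at most $2e^{-c'n}$, by the Hanson–Wright inequality or the Gaussian tail bound. The same holds for (A.4), conditionally on $P_k$. Nets of size $e^{O(T)}$ and a union bound over $k$ give (A.3) and (A.4) when $c$ is small.

Finally, $\mathcal Q$ has nets in operator norm whose size is independent of $n$, and $\|\Xi\|\le2$ with high probability. So the estimates hold for all $Q\in\mathcal Q$ simultaneously. □

**Lemma A.2.** *Suppose $\|A\|\le C$ and $\tau(A)\ge1/C$. For fixed $k\ge1$, the CFP iterates satisfy*

$$\|F_{\lambda_0}(x_k)\|\le Ck^{-1/2}+o(1),\qquad \big|\|x_k\|^2-q_0\big|\le C/k+o(1).$$

**Proof.** By Lemma 2.1, $\zeta_0$ and $q_0$ lie in $[1/C,C]$. The number of queries is fixed, so Lemma A.1 applies with arbitrarily small $\theta$. Put $X_j=x_jx_j^T$. We claim that

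$$x_{j+1}=R(f-\Xi X_j)+o(1),\qquad 0\le j\le k.$$

This holds for $j=0$. If it holds for $j-1$, then (A.3) gives $\Xi^*x_j=-mX_{j-1}+o(1)$. By (A.2),

$$B(x_j,x_j)=\Xi X_j+m\langle x_j,x_{j-1}\rangle x_{j-1}+o(1),$$

which gives the claim for $j$.

By (A.3) again, $\langle x_{i+1},x_{j+1}\rangle=a+t\langle x_i,x_j\rangle^2+o(1)$. Hence $\langle x_i,x_j\rangle=y_{\min(i,j)}+o(1)$, where $y_0=0$ and $y_{j+1}=a+ty_j^2$. The numbers $h_j=1-y_j/q_0$ satisfy

$$h_{j+1}=2q_0t\,h_j(1-h_j/2),\qquad h_0=1,$$

so $0\le h_j\le2/(j+2)$. This gives the estimate on $\|x_k\|^2$, and also $\|x_{j+1}-x_j\|^2\le C/(j+1)+o(1)$. The residual estimate now follows from

$$F_{\lambda_0}(x_k)=Z(x_k-x_{k+1})+m\big(\langle x_k,x_{k-1}\rangle x_{k-1}-q_0x_k\big).\qquad\square$$

**Proof of Theorem 3.1.** Part (a) is Lemma A.2 with $\lambda_0=0$.

In part (b), constants depend only on $\kappa$. Append the query $B(x,x)$, where $x$ is the output, so that $X=xx^T\in\mathcal T$. We work on the event where $\|B\|\le10$ and Lemma A.1 holds, with $\theta$ and $\underline\zeta$ small. Put $q=\|x\|^2$, $M=\Xi^*x$ and $y_k=\|X^{(k)}\|_F$. Then

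$$y_0=0,\qquad y_T=q,\qquad y_k\le\|P_kXP_k\|_F=\|P_kx\|^2. \tag{A.6}$$

*Step 1: bounds on $q$.* We first show that $\|B(x,x)\|\ge\theta_0q$ for a small absolute constant $\theta_0$, provided $\theta\le\theta_0$. By homogeneity take $q=1$, and suppose the inequality fails.

By (A.2) and (A.3), $Mx=\Xi X+O(\theta_0)$, $\|\Xi X\|=1+O(\theta_0)$ and $\|M\|_F\le1+O(\theta_0)$. Write $Mx=\mu x+p$ with $p\perp x$. Since $M$ is symmetric, $\|M\|_F^2\ge\mu^2+2\|p\|^2$. On the other hand, $\mu^2+\|p\|^2=1+O(\theta_0)$. It follows that $x=\pm\Xi X+O(\sqrt{\theta_0})$.

Now (A.3), (A.4) and (A.6) give $y_k\le y_{k-1}^2+O(\sqrt{\theta_0})$. For small $\theta_0$ this forces $y_k\le1/2$ for all $k$, contradicting $y_T=1$.

From now on we may assume $\|F(x)\|\le1/2$. Then

$$\theta_0q\le\kappa\sqrt q+3/2,\qquad 1/2\le\kappa\sqrt q+10q,$$

so $1/C\le q\le C$.

*Step 2: the form of the output.* By (2.3) and continuity there is $\zeta\in[1/C,C]$ with $\zeta=qm(\zeta)$. This range fixes $\underline\zeta$. Moreover,

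$$qt=\frac{\zeta t}m\le1-\frac{\tau(A)}{m\|Z\|^2}\le1-\frac1C. \tag{A.7}$$

Put $\beta=\|F(x)\|+\theta$ and $r=(M+\zeta I)x$. By (A.2),

$$x=R(f-\Xi X+r)+O(\beta).$$

Applying $\Xi^*$ and using (A.3), we get $M=-mX+\Xi^*Rr+O(\beta)$ in Frobenius norm. Since $mXx=\zeta x$, this yields

$$r=(\Xi^*Rr)\,x+O(\beta).$$

By (A.3), $\|\Xi^*R\|^2\le t+\theta$. So $\|r\|\le\sqrt{q(t+\theta)}\,\|r\|+C\beta$, and (A.7) gives $\|r\|\le C\beta$ when $\theta$ is small. Consequently

$$x=R(f-\Xi X)+O(\beta),\qquad q=a+tq^2+O(\beta), \tag{A.8}$$

where the second relation follows from the first and (A.3).

*Step 3: only the smaller root can be reached.* By (A.4) and (A.8),

$$P_kx=P_kR(f-\Xi X^{(k-1)})+O(\beta).$$

With (A.3) and (A.6), this gives $y_k\le a+ty_{k-1}^2+C\beta$ for all $k$.

Suppose $2qt>1$, and put $y=1/(2t)<q$. At the first $k$ with $y_k>y$ we obtain $y\le a+ty^2+C\beta$. Subtracting the second relation in (A.8),

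$$\frac{(2qt-1)^2}{4t}=t(q^2-y^2)-(q-y)\le C\beta.$$

So in all cases the expression in (2.4) is at most $C\beta$ at this $\zeta$. Hence $d\le C(\|F(x)\|+\theta)$. Choosing $\theta\le d/(2C)$ proves (b). □

### A.3. The parameter curve

For an $n\times n$ matrix $V$ and $\omega>0$, define

$$\mathcal N(\omega,V)=\begin{pmatrix}\omega I&-V^T\\V&\omega I\end{pmatrix}^{-1},\qquad \Omega=\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$

Then $\|\mathcal N\|\le1/\omega$, and the blocks of $\mathcal N$ satisfy

$$\mathcal N_{11}=\omega(V^TV+\omega^2I)^{-1},\qquad \mathcal N_{12}=-\mathcal N_{21}^T=(V^TV+\omega^2I)^{-1}V^T,\qquad \tau(\mathcal N_{22})=\tau(\mathcal N_{11}).$$

**Proof of Lemma 4.1.** After Step 1 of the HLM method we have $\tau(A)\ge\nu$. Lemma 2.1 then gives $\zeta_0\ge1/C$, $\|A+\zeta_0I\|\le4\kappa$ and $1/C\le q_0\le8\kappa^2$.

Let $\mathcal N=\mathcal N(w,Z)$. Then $\varphi=-(2n)^{-1}\log\det\mathcal N$ and $\|\mathcal N\|_F^2=2nt$. The second derivative of $\varphi$ in a unit direction $(d_1,d_2)$ is $-(2n)^{-1}\operatorname{tr}(\mathcal NE\mathcal NE)$, where $E=d_1\Omega+d_2I$ is orthogonal. Hence

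$$\|\nabla^2\varphi\|\le t. \tag{A.9}$$

In particular $|\lambda(q_0)-\lambda_0|\le q_0\zeta_0^{-2}w_0$.

Since $2q_0t(\zeta_0,0)=1$, we have $\eta/w_0=1-t(\zeta_0,w_0)/t(\zeta_0,0)$. This is a weighted mean of $w_0^2/(\sigma^2+w_0^2)$ over the singular values $\sigma\in[\zeta_0,4\kappa]$ of $A+\zeta_0I$. Therefore

$$w_0^3/C\le\eta\le w_0^3/\zeta_0^2\le w_0/9.$$

By (A.9), the matrix $\Gamma$ in (4.1) is positive definite on the open set where $w>0$ and $2qt<1$. The two rows of (4.1) say that $\zeta'=qm'$ and $(w-2qg)'=0$. Thus, along the solution,

$$\lambda'=-m,\qquad 1-2qt=\frac\eta w,\qquad \Gamma\succeq\frac{\eta}{2qw}I .$$

It follows that $w'=(g/q)(\Gamma^{-1})_{22}>0$. Since $gw\le1$, we also have $\|(\zeta',w')\|\le2/\eta$. On bounded intervals the solution therefore stays in a compact subset of the open set, and so it is global.

Next, $|m|\le\sqrt t\le(2q)^{-1/2}$, and $|m'|\le2t/\eta$ by (A.9). Because $w\ge w_0$,

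$$\frac\eta g=\frac{2q\eta}{w-\eta}\le Cqw_0^2,\qquad \frac25\le qt\le\frac12 .$$

It remains to bound $q_*$. Dissipativity of $A$ gives $m\ge\zeta t=(\lambda+qm)t$. So, while $\lambda>0$,

$$-\lambda'=m\ge\frac{\lambda t}{1-qt}\ge\frac{2\lambda}{3q}.$$

Since $\lambda(q_0)\le\sqrt2$, we get $\lambda\sqrt q\le\sqrt2\,q_0^{2/3}q^{-1/6}$ on this range. Hence $q_*\le\max\{q_0,(6/\varepsilon)^6q_0^4\}\le\rho^2$. This also completes the bound on $\eta/g$. □

### A.4. The mean effect of a step

The next estimate is uniform in $x$, so it applies to iterates that depend on $B$.

**Lemma A.3.** *Fix $w_0$, and let $q\in[q_0,q_*]$ be deterministic. For $\|x\|^2=q$ put $J=F'_{\lambda(q)}(x)$ and $H=(J^TJ+\eta^2I)^{-1}$. Then*

$$\sup_{\|x\|^2=q}\Big(|\eta\,\tau(H)-g|+\Big\|\frac\eta nB(H)-gm\,x\Big\|\Big)=o(1).$$

**Proof.** In this proof, constants may depend on $\kappa$, $\varepsilon$ and $w_0$.

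*Step 1: a Gaussian matrix.* Let $W_r$ be a matrix Brownian motion with

$$\mathbb E\,(W_r)_{ij}(W_r)_{kl}=\frac rn(2\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}).$$

Keep $\zeta,w,g,m$ at their values at $q$, and set

$$\mathcal N_r=\mathcal N(w-2rg,\ Z-rmI+W_r),\qquad0\le r\le q.$$

Since $w-2rg\ge\eta$, we have $\|\mathcal N_r\|\le1/\eta$. Let $\hat g_r$ and $\hat m_r$ be the normalized traces of the blocks $(1,1)$ and $(1,2)$ of $\mathcal N_r$. Then $\hat g_0=g$ and $\hat m_0=m$.

For deterministic $Q$,

$$\mathbb E\,W_1^TQW_1=2\tau(Q)I-Q^T/n,\qquad \mathbb E\,W_1QW_1=-\tau(Q)I+2Q^T/n,$$

and $W_1^T$ has the same law as $W_1$. Itô's formula therefore gives, in operator norm,

$$\frac d{dr}\mathbb E\mathcal N_r=\mathbb E\Big[\mathcal N_r\big(2(g-\hat g_r)I+(m-\hat m_r)\Omega\big)\mathcal N_r\Big]+O(1/n).$$

The traces $\hat g_r,\hat m_r$ are $O(1/n)$-Lipschitz functions of standard Gaussian variables, so their standard deviations are $O(1/n)$. The right side is thus $O(\|\mathbb E\mathcal N_r-\mathcal N_0\|+1/n)$. By Gronwall's lemma,

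$$\|\mathbb E\,\mathcal N(\eta,A+\lambda I+W_q)-\mathcal N(w,Z)\|=O(1/n). \tag{A.10}$$

*Step 2: traces at a fixed $x$.* Let $G=2B(x,\cdot)$ and let $P$ be the projection on $x^\perp$. By (2.2), $PGP$ has the same law as $PW_qP$. These matrices differ from $G$ and $W_q$ by matrices of rank at most two. Such perturbations change normalized traces of blocks of $\mathcal N$, multiplied by bounded matrices, by $O(1/n)$.

By (A.10) and Gaussian concentration, the relations

$$\eta\tau(H)\approx g,\qquad \tau(JH)\approx m,\qquad \eta\tau\big((A+\lambda I)H\big)\approx wm-qmg$$

hold to any fixed accuracy outside an event of probability $e^{-cn^2}$, for large $n$. In the last one we used $A+\lambda I=Z-qmI$.

By (3.1), $\langle B(H),x\rangle=-\operatorname{tr}(GH)$. Since $G=J-(A+\lambda I)$ and $w-\eta=2qg$,

$$\Big\langle\frac\eta nB(H),x\Big\rangle\approx wm-qmg-\eta m=qgm.$$

*Step 3: the component orthogonal to $x$.* By (2.2), the variables $\langle B(S),v\rangle$ with $Sx=0$ and $v\perp x$ are independent of $G$. Given $G$, the vector $n^{-1}PB(PHP)$ is therefore centered Gaussian. Its covariance has norm at most $\frac32n^{-3}\|H\|_F^2=O(n^{-2})$. So its norm exceeds a fixed positive number with probability at most $e^{-cn^2}$, for large $n$.

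For symmetric $S$, the spectral decomposition gives

$$\|B(S)\|\le\|B\|\,\|S\|\operatorname{rank}S. \tag{A.11}$$

Hence $n^{-1}B(H-PHP)=O(1/n)$ when $\|B\|\le10$.

*Step 4: uniformity.* When $\|B\|\le10$, the map $x\mapsto H$ is Lipschitz in operator norm on the sphere, with a constant independent of $n$. By (A.11), so are $\tau(H)$ and $n^{-1}B(H)$. A net of fixed mesh has $e^{O(n)}$ points, and the exceptional probabilities above are $e^{-cn^2}$. A union bound completes the proof. □

### A.5. Analysis of the hybrid method

**Proof of Theorem 3.2.** Until the final estimate, $F$ refers to the matrix modified in Step 1. We work on the event $\|B\|\le10$, and no constant $C$ depends on $w_0$.

By Lemma A.2, $\|F_{\lambda_0}(z_0)\|\le Cw_0+o(1)$. If $\lambda_0=0$, or if $\ell=0$, this together with Lemma 4.1 gives

$$\|F(x)\|\le\varepsilon/4+Cw_0+o(1) \tag{A.12}$$

for the output $x$. We now prove (A.12) when $\ell>0$.

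Put $F_j=F_{\lambda(q_j)}(z_j)$, $r_j=\|F_j\|$ and $\bar r=\max_jr_j$. By Lemma 4.1, $r_0\le Cw_0+o(1)$. Since $\ell$ is bounded independently of $n$, Lemma A.3 holds at all the nodes $q_j$ simultaneously.

Consider step $j$. Conditionally on $B$ and the earlier steps, the exact step $s$ is centered Gaussian with covariance $\delta\eta H/(ng)$, whose norm is $O(1/n)$. So bounded linear forms in $s$ are $o(1)$, and quadratic forms with bounded operator norm equal their means up to $o(1)$. Lemma A.3 and (4.2) give

$$\|s\|^2=\delta+o(1),\qquad \langle s,z_j\rangle=o(1),$$

$$\|Js\|^2\le\delta\eta/g+o(1)\le C\delta w_0^2+o(1),$$

$$\langle F_j,Js\rangle=o(1),\qquad \langle F_j,B(s,s)\rangle=\delta m\langle F_j,z_j\rangle+o(1).$$

Let $\Delta=\lambda(q_{j+1})-\lambda(q_j)$. We have the exact expansion

$$F_{\lambda(q_{j+1})}(z_j+s)=F_j+Js+e,\qquad e=B(s,s)+\Delta\,(z_j+s).$$

By (4.2) and $\delta\le\eta w_0\le w_0^2$,

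$$|\Delta|\le C\delta,\qquad |\Delta+\delta m|\le C\delta^2/\eta\le C\delta w_0 .$$

Hence $\|e\|^2\le C\delta w_0^2+o(1)$. In $\langle F_j,e\rangle$ the leading terms cancel:

$$|\langle F_j,e\rangle|=|(\delta m+\Delta)\langle F_j,z_j\rangle|+o(1)\le C\delta w_0r_j+o(1).$$

Therefore

$$\|F_{\lambda(q_{j+1})}(z_j+s)\|^2\le r_j^2+C\delta w_0r_j+C\delta w_0^2+o(1).$$

Since $\|z_j+s\|^2=q_{j+1}+o(1)$, the inexact solve and the rescaling together move the point by at most $2w_0/\ell+o(1)$. The damped residuals are $C$-Lipschitz on the ball of radius $2\rho$. Thus

$$r_{j+1}^2\le r_j^2+C(\delta+1/\ell)\,w_0\bar r+C\delta w_0^2+o(1).$$

Summing over $j$ and using $\ell\delta\le\rho^2$, we obtain $\bar r^2\le Cw_0\bar r+Cw_0^2+o(1)$. Hence $\bar r\le Cw_0+o(1)$. Since $\lambda(q_*)\|z_\ell\|=\varepsilon/4$, (A.12) follows.

In every case the output has norm at most $\rho$. Returning to the original $A$ therefore changes the residual by at most $\nu\rho=\varepsilon/4$. Choose $w_0$, inverse polynomial in $\kappa/\varepsilon$, so that $w_0\le\zeta_0/3$ and the term $Cw_0$ in (A.12) is at most $\varepsilon/4$. The residual is then at most $3\varepsilon/4+o(1)$.

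It remains to count operations. Step 2 uses $\lceil w_0^{-2}\rceil$ evaluations, and Lemma 4.1 gives $\ell\le Cw_0^{-4}$. The matrix in Step 4.2 has condition number at most $C\eta^{-2}$, and $\|s\|\le2$ with high probability. So $C\eta^{-1}\log\big(C\ell/(\eta w_0)\big)$ conjugate gradient iterations suffice, each using one product with $J$ and one with $J^T$. Since $\eta\ge w_0^3/C$, the total is polynomial in $\kappa/\varepsilon$. □

## References

[1] H.B. An, Z.Z. Bai, A globally convergent Newton-GMRES method for large sparse systems of nonlinear equations, Appl. Numer. Math. 57 (2007) 235–252.

[2] S. Bellavia, S. Berrone, Globalization strategies for Newton–Krylov methods for stabilized FEM discretization of Navier–Stokes equations, J. Comput. Phys. 226 (2007) 2317–2340.

[3] S. Bellavia, B. Morini, A globally convergent Newton-GMRES subspace method for systems of nonlinear equations, SIAM J. Sci. Comput. 23 (2001) 940–960.

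[4] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, Comm. Math. Phys. 325 (2014) 333–366.

[5] P.N. Brown, Y. Saad, Hybrid Krylov methods for nonlinear systems of equations, SIAM J. Sci. Stat. Comput. 11 (1990) 450–481.

[6] M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, Proc. COLT, 2020.

[7] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of Ax = b, arXiv:2602.04842.

[8] S.C. Eisenstat, H.F. Walker, Globally convergent inexact Newton methods, SIAM J. Optim. 4 (1994) 393–422.

[9] Y.V. Fyodorov, B.A. Khoruzhenko, Nonlinear analogue of the May–Wigner instability transition, Proc. Natl. Acad. Sci. USA 113 (2016) 6827–6832.

[10] D. Halikias, M.E. Hochstenbach, A. Townsend, Transpose-free linear algebra, arXiv:2606.01335.

[11] R.H. Kraichnan, Dynamics of nonlinear stochastic systems, J. Math. Phys. 2 (1961) 124–148.

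[12] A. Montanari, E. Subag, Solving systems of random equations via first and second-order optimization algorithms, arXiv:2306.13326.

[13] A. Montanari, E. Subag, On Smale's 17th problem over the reals, arXiv:2405.01735.

[14] A. Montanari, E. Subag, Tight Lipschitz hardness for solving random polynomial equations, arXiv:2611.28390.

[15] R.P. Pawlowski, J.N. Shadid, J.P. Simonis, H.F. Walker, Globalization techniques for Newton–Krylov methods and applications to the fully coupled solution of the Navier–Stokes equations, SIAM Rev. 48 (2006) 700–721.

[16] M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, Proc. STOC, 2018.

[17] P. von Soosten, S. Warzel, Random characteristics for Wigner matrices, Electron. Commun. Probab. 24 (2019).

[18] E. Subag, Following the ground states of full-RSB spherical spin glasses, Comm. Pure Appl. Math. 74 (2021) 1021–1044.

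[19] R.S. Tuminaro, H.F. Walker, J.N. Shadid, On backtracking failure in Newton–GMRES methods with a demonstration for the Navier–Stokes equations, J. Comput. Phys. 180 (2002) 549–558.

[20] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
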